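\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[textwidth=6in,textheight=9in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}

\title{Sharp moment rates and parametrization-free error estimates\\
for randomized progressive iterative regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cen, Zhang and Zhong proved that the mean of the regularized randomized
progressive iterative approximation converges, and they bounded the error of
its limit for a fixed design matrix. We strengthen both results, for curves
and surfaces. We determine the decay rate of every error moment of order
$r\ge1$, within a factor of three for every problem and asymptotically exactly
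for finely resolved spline fits. We then prove an error estimate that holds
simultaneously for all parametrizations of the data, including chord lengths
computed from the noisy points. It needs no spectral assumption and only finite
noise variance. Its one condition, a lower bound on the regularization
parameter, is sharp in order.
\end{abstract}

\noindent\textbf{\textit{Keywords---}}data fitting, randomized iterative
algorithm, regularization, higher moments, data-dependent parametrization

\section{Introduction}
Fitting a spline curve or surface to noisy points is a basic task in geometric
design. Progressive iterative approximation does this by repeatedly moving the
control points along weighted residuals \cite{DL,LMD}. Its randomized version
(RPIA), due to Wu and Liu \cite{WL}, moves one random block of control points
at a time. Cen, Zhang and Zhong \cite{CZZ} added a penalty
$\lambda\|\Gamma p\|^2$ and obtained two results. Their Theorems 4.1 and 4.2
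show that the mean of the iterates tends to the penalized minimizer $p^*$.
Their Theorem 5.1 treats data $A\bar p+\epsilon+e$, where $\epsilon$ is a model
error and $e$ is noise of variance $\sigma^2$. If the squared singular values
of $A\Gamma^{-1}$ are $O(j^{-\alpha})$, it gives
\begin{equation}\label{old}
\E\|Ap^*-A\bar p\|^2\le C\lambda\|\Gamma\bar p\|^2
+C(\sigma^2+\|\epsilon\|^2)\lambda^{-1/\alpha}.
\end{equation}

More is known on both questions. RPIA is a randomized block coordinate descent
method, and such methods converge linearly in mean square by the work of
Leventhal and Lewis \cite{LL}, Nesterov \cite{Nes}, and Lu and Xiao \cite{LX}.
Anderson et al.\ \cite{And} bound higher even moments by lifting the iteration
to tensor powers, extending \cite{AWL}. These are upper bounds, and they leave
open how the true rate depends on the order of the moment.

On the statistical side, Ling and Zhang \cite{LZ} proved a high-probability
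counterpart of \eqref{old} under the same spectral assumption. Penalized
splines \cite{EM} also have a precise asymptotic theory \cite{LR,Xiao,XLR}. In
these works the design matrix is not a function of the noise. In curve fitting,
however, the parameters and knots are computed from the measured points,
usually by chord length, so $A$ does depend on $e$. Regression on generated
covariates \cite{MRS} addresses a related difficulty, under accuracy and
complexity conditions on the estimated covariates. We will require only that
the parameters respect the order of the points.

This paper makes three contributions.
\begin{enumerate}
\item For every real $r\ge1$, the decay rate $\gamma_r$ of the $r$th error
moment satisfies
\[
\frac{\min\{r\mu,\omega\}}{1+\sqrt\beta+\beta}\le\gamma_r\le\min\{r\mu,\omega\}.
\]
Here $\mu$ is the rate of the mean, $\omega$ is the smallest block probability,
and $\beta\le1$ is explicit. For finely resolved splines $\beta\to0$, so the
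two sides agree asymptotically, uniformly in $r$.
\item For the spline matrices of \cite{CZZ} and $\lambda$ above an explicit
threshold, \eqref{old} holds with $\alpha=4$ for every data-dependent
parametrization, and without amplification of $\epsilon$. The worst
parametrization has asymptotically the same noise error as a fixed one. Far
below the threshold the estimate is false. For surfaces we obtain $\alpha=2$.
\item After an explicit number of steps the iterates attain the minimax rate,
whatever parametrization is used, provided that there are enough control
points.
\end{enumerate}

Section 2 recalls the method. Sections 3, 4 and 5 prove the three results in
turn, and Section 6 discusses their scope.

\section{The regularized RPIA method}
Data and control points lie in a Euclidean space with norm $|\cdot|$. Arrays of
points carry the Frobenius norm $\|\cdot\|$, and matrices act on them
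coordinatewise. We write $\|\cdot\|_2$ for the spectral norm and $\preceq$ for
the semidefinite order. From now on $C$ and $c$ are positive absolute constants
that may change from line to line.

\subsection{The case of curves}
Given $m$ measurements $q^e$, a design matrix $A\in\mathbb R^{m\times n}$ and a
penalty matrix $\Gamma$, put
\[
\hat A=\begin{bmatrix}A\\ \sqrt\lambda\,\Gamma\end{bmatrix},\qquad
\hat q=\begin{bmatrix}q^e\\0\end{bmatrix}.
\]
Assume that $\hat A$ has full column rank, and let $p^*$ minimize
$\|\hat Ap-\hat q\|$. Let $\{U_i\}$ be a partition of $\{1,\dots,n\}$. At each
step the method independently draws $i$ with probability
$w_i=\|\hat A_{:,U_i}\|_F^2/\|\hat A\|_F^2$ and changes only the block $U_i$:
\begin{equation}\label{step}
p^{(k+1)}_{U_i}=p^{(k)}_{U_i}
+\|\hat A_{:,U_i}\|_F^{-2}\,\hat A_{:,U_i}^T(\hat q-\hat Ap^{(k)}).
\end{equation}

Let $E_i$ be the coordinate projection onto $U_i$, and define
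\begin{equation}\label{par}
H=\frac{\hat A^T\hat A}{\|\hat A\|_F^2},\quad \mu=\lambda_{\min}(H),\quad
\omega=\min_iw_i,\quad \beta=\mu\max_i\|E_iH^{-1}E_i\|_2 .
\end{equation}
We have $w_i=\tr(E_iH)$, so $(H^{-1})_{jj}\ge1/H_{jj}\ge1/w_i$ for $j\in U_i$.
Hence
\begin{equation}\label{order}
\mu/\omega\le\beta\le1 .
\end{equation}
The quantities that we study are
\[
\mathcal M_r(k)=\sup_{p^{(0)}\ne p^*}
\frac{\E\|\hat A(p^{(k)}-p^*)\|^r}{\|\hat A(p^{(0)}-p^*)\|^r},\qquad
\gamma_r=1-\lim_{k\to\infty}\mathcal M_r(k)^{1/k},
\]
where the expectation is over the blocks. The limit exists because
$\mathcal M_r$ is submultiplicative.

\subsection{The case of surfaces}
For a data grid $Q^e$, form $\hat A$ from $(A,L_u)$ and $\hat B$ from $(B,L_v)$
as above, and pad $Q^e$ with zeros to obtain $\hat Q$. The control net $P^*$
minimizes $\|\hat AP\hat B^T-\hat Q\|$. The method of \cite{CZZ} draws blocks
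$U_i$ and $V_j$ independently, with the probabilities belonging to $\hat A$ and
$\hat B$, and adds
\[
\|\hat A_{:,U_i}\|_F^{-2}\|\hat B_{:,V_j}\|_F^{-2}\,
\hat A_{:,U_i}^T(\hat Q-\hat AP^{(k)}\hat B^T)\hat B_{:,V_j}
\]
to $P^{(k)}_{U_i,V_j}$. Subscripts $u$ and $v$ will distinguish the two
directions.

\section{Convergence analyses for all moments}
\subsection{The case of curves}
We use the tensor lifting of \cite{AWL,And}. The new point is to bound the
spectral gap of the lifted iteration, and to show that the bound survives when
the probability of any one block is lowered. The first lemma rests on a matrix
form of the Chung--Erd\H os inequality \cite{CE}.

\begin{lemma}\label{gap}
Let $0\preceq K_i\preceq I$, $v_i\ge0$ and $\nu>0$. For an integer $s\ge1$, put
$R_i=I-(I-K_i)^{\otimes s}$ and $\tilde H=\sum_iv_iK_i$. If
$\tilde H\succeq\nu(I+(s-1)K_i)$ for every $i$, then
$\sum_iv_iR_i\succeq s\nu I$.
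\end{lemma}
\begin{proof}
The case $s=1$ is the hypothesis, so let $s\ge2$. If $\xi$ is a sum of
independent Bernoulli variables with means $x_1,\dots,x_s$, the Gram matrix of
$1_{\{\xi\ge1\}}$ and $\xi$ is
\[
\begin{pmatrix}1-\prod_a(1-x_a)&\sum_ax_a\\
\sum_ax_a&\sum_ax_a+\sum_{a\ne b}x_ax_b\end{pmatrix}\succeq0 .
\]
Write $X^{(a)}$ for $X$ acting on the $a$th tensor factor. For fixed $i$ the
matrices $K_i^{(a)}$ commute and have spectra in $[0,1]$, so they may be
substituted for the $x_a$. Summing with weights $v_i$ gives
\begin{equation}\label{gram}
\begin{pmatrix}\sum_iv_iR_i&N\\N&M\end{pmatrix}\succeq0,\qquad
N=\sum_a\tilde H^{(a)},\quad M=N+\sum_{a\ne b}\sum_iv_iK_i^{(a)}K_i^{(b)} .
\end{equation}
Use $K_i\preceq(\tilde H-\nu I)/((s-1)\nu)$ in the factor $b$, and then sum
over $i$ in the factor $a$. This yields
\[
M\preceq N+\sum_{a\ne b}\frac{\tilde H^{(a)}(\tilde H^{(b)}-\nu I)}{(s-1)\nu}
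=\sum_{a\ne b}\frac{\tilde H^{(a)}\tilde H^{(b)}}{(s-1)\nu}
\preceq\frac{N^2}{s\nu}.
\]
The last step is $\sum_{a\ne b}x_ax_b\le\frac{s-1}{s}(\sum_ax_a)^2$ for
commuting matrices. Since $N\succ0$, we may test \eqref{gram} on
$(y,-s\nu N^{-1}y)$. We obtain
$\langle y,\sum_iv_iR_iy\rangle-2s\nu\|y\|^2+s\nu\|y\|^2\ge0$.
\end{proof}

The second lemma replaces the Lyapunov function of \cite{Nes,LX}, which
combines distance and energy, by a resolvent.

\begin{lemma}\label{double}
Let $0\preceq R_i\preceq I$, $R=\sum_iw_iR_i$ and $g_0>0$. Suppose that
$R\succeq g_0(I+R_i)$ for every $i$. If $y_{k+1}=(I-R_{i_k})y_k$, with
independent indices of law $(w_i)$, then for $0<\zeta<1$,
\[
\E\|y_k\|^2\le\zeta^{-1}\big(1-2(1-\zeta)g_0\big)^k\|y_0\|^2 .
\]
\end{lemma}
\begin{proof}
Put $g=(1-\zeta)g_0$ and $W=I+g(R-gI)^{-1}$. Since $R-gI\succeq\zeta g_0I$, we
have $I\preceq W\preceq\zeta^{-1}I$. Also $RW=WR=R+gW$.

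If $0\preceq X\preceq Y$ and $Y\succ0$, then $XY^{-1}X\preceq X$. Taking
$X=gR_i$ and $Y=R-gI$ gives $R_iWR_i\preceq R_i^2+R_i\preceq2R_i$. Therefore
\[
0\preceq\sum_iw_i(I-R_i)W(I-R_i)\preceq W-2RW+2R=(1-2g)W .
\]
Thus $\E\langle y_k,Wy_k\rangle\le(1-2g)^k\langle y_0,Wy_0\rangle$, and the
bounds on $W$ finish the proof.
\end{proof}

\begin{theorem}\label{main}
Let $\hat A$ have full column rank, and let the partition be arbitrary. For all
real $r\ge1$, all $0<\zeta<1$ and all $k\ge0$,
\begin{equation}\label{two}
\big(1-\min\{r\mu,\omega\}\big)^k\le\mathcal M_r(k)\le
\frac1\zeta\Big(1-\frac{(1-\zeta)\min\{r\mu,\omega\}}{1+\sqrt\beta+\beta}\Big)^k .
\end{equation}
If $r$ is an even integer, then also
\begin{equation}\label{even}
\mathcal M_r(k)\le\frac1\zeta\Big(1-\frac{(1-\zeta)r}{T_r}\Big)^k,\qquad
T_r=\max_i\Big\|H^{-1}+\frac{r-1}{w_i}E_i\Big\|_2 .
\end{equation}
\end{theorem}
\begin{proof}
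Set $z^{(k)}=H^{1/2}(p^{(k)}-p^*)$. Its norm is a fixed multiple of
$\|\hat A(p^{(k)}-p^*)\|$. By the normal equations, \eqref{step} becomes
\[
z^{(k+1)}=(I-K_i)z^{(k)},\qquad K_i=w_i^{-1}H^{1/2}E_iH^{1/2}.
\]
Each $K_i$ is positive semidefinite with trace one, so $0\preceq K_i\preceq I$.
Moreover $\sum_iw_iK_i=H$. For points with several coordinates, tensor these
matrices with an identity, which preserves all the inequalities below.

\emph{Even orders.} Let $r=2s$ and $\nu=1/T_r$. Then
$\nu(H^{-1}+(r-1)w_i^{-1}E_i)\preceq I$. This implies $s\nu\le w_i$ and, after
conjugation by $H^{1/2}$,
\[
H\succeq\nu\big(I+(2s-1)K_i\big)\quad\text{for every }i .
\]
A convex combination of two of these inequalities gives
\[
H-s\nu K_j\succeq\nu\big(I+(s-1)K_i\big)\quad\text{for all }i,j .
\]
Fix $j$, and apply Lemma \ref{gap} with $v_j=w_j-s\nu\ge0$ and $v_i=w_i$ for
$i\ne j$. It gives $\sum_iw_iR_i\succeq s\nu(I+R_j)$. Hence Lemma \ref{double}
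applies to $y_k=(z^{(k)})^{\otimes s}$ with $g_0=s\nu$. Since
$\|y_k\|^2=\|z^{(k)}\|^r$, this proves \eqref{even}.

\emph{Real orders.} Let $r'$ be the smallest even integer with $r'\ge r$.
H\"older's inequality and $(1-x)^{r/r'}\le1-xr/r'$ give
\[
\mathcal M_r(k)\le\mathcal M_{r'}(k)^{r/r'}
\le\zeta^{-1}\big(1-(1-\zeta)r/T_{r'}\big)^k .
\]
Put $\tau=\max\{1/\mu,r/\omega\}$, $X=H^{-1/2}$ and $Y=(r/\omega)^{1/2}E_i$.
Then $\|XY\|_2^2\le r\beta/(\omega\mu)\le\beta\tau^2$. Separating diagonal and
off-diagonal blocks, as in \cite{Kit}, we find
\[
\|X^2+Y^2\|_2=\left\|\begin{pmatrix}X^2&XY\\YX&Y^2\end{pmatrix}\right\|_2
\le(1+\sqrt\beta)\tau .
\]
Now $r'-1<r+1$, and $1/\omega\le\beta\tau$ by \eqref{order}. So
$T_{r'}\le(1+\sqrt\beta+\beta)\tau$. As $r/\tau=\min\{r\mu,\omega\}$, the upper
bound in \eqref{two} follows.

\emph{Lower bound.} If $Hz^{(0)}=\mu z^{(0)}$, then
$\E z^{(k)}=(1-\mu)^kz^{(0)}$. Jensen's inequality gives
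$\mathcal M_r(k)\ge(1-\mu)^{rk}$, and $(1-\mu)^r\ge1-r\mu$. Next take $i$ with
$w_i=\omega$, and $z^{(0)}=H^{-1/2}y$ with $y\ne0$ supported in $U_i$. Then
$K_jz^{(0)}=0$ for $j\ne i$, so the iterate stays fixed until $i$ is drawn.
Hence $\mathcal M_r(k)\ge(1-\omega)^k$.
\end{proof}

\begin{remark}
We have $T_2\le\mu^{-1}+\omega^{-1}$. For equal block probabilities,
$2/(\mu^{-1}+\omega^{-1})$ is the rate given by \cite[Theorem 1]{LX}. Thus the
case $r=2$ of \eqref{even} contains that bound on $\gamma_2$.

Some loss in \eqref{two} is unavoidable when $\beta=1$. If $H$ is diagonal and
its smallest entry lies in a block of probability $\omega$, a start in that
coordinate gives $\gamma_r\le\omega(1-(1-\mu/\omega)^r)$. For $r=\omega/\mu$
large, this is about $0.63\,\omega$.
\end{remark}

\subsection{The case of surfaces}
\begin{theorem}\label{mainsurf}
Let $\hat A$ and $\hat B$ have full column rank. Then \eqref{two} holds for the
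error $\|\hat A(P^{(k)}-P^*)\hat B^T\|$, with $\mu=\mu_u\mu_v$,
$\omega=\omega_u\omega_v$ and $\beta=\beta_u\beta_v$.
\end{theorem}
\begin{proof}
Frobenius norms multiply under Kronecker products. After vectorization, the
surface method is therefore \eqref{step} for $\hat B\otimes\hat A$ and the
partition $\{V_j\times U_i\}$. In particular $H=H_v\otimes H_u$, and each of
the three numbers in \eqref{par} factors. Apply Theorem \ref{main}.
\end{proof}

\section{Error estimates for data-dependent parameters}
\subsection{The case of curves}
We take the knots and the penalty of \cite[Section 7.1]{CZZ}, with indices
starting at one. Let $m\ge n\ge4$ and
\[
d=\frac m{n-3},\qquad I_l=\{j:(l-1)d<j\le ld\},\quad l=1,\dots,n-3 .
\]
A \emph{parametrization} is any sequence $0=x_1<\dots<x_m=1$. Its knots are
$\xi_0=0$ and $\xi_{n-3}=1$, each of multiplicity four, and
\[
\xi_l=(1-a)x_j+ax_{j+1},\qquad j=\lfloor ld\rfloor,\quad a=ld-j,\quad1\le l\le n-4 .
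\]
Let $\phi_1,\dots,\phi_n$ be the cubic B-splines on these knots, and put
$A(x)=(\phi_i(x_j))_{j,i}$.

For $j\in I_l$ the point $x_j$ lies in the $l$th span $[\xi_{l-1},\xi_l]$,
where only $\phi_l,\dots,\phi_{l+3}$ can be nonzero. B-splines are nonnegative
and sum to one, and a spline with nondecreasing coefficients is nondecreasing
\cite{dB}. With $F_{ji}=\sum_{i'>i}\phi_{i'}(x_j)$, the matrix $A=A(x)$
therefore satisfies
\begin{equation}\label{class}
(Au)_j=u_l+\sum_{i=l}^{l+2}F_{ji}(u_{i+1}-u_i),\qquad j\in I_l,
\end{equation}
where $F_{ji}\in[0,1]$ is nondecreasing in $j\in I_l$. Let $\mathcal A$ be the
compact set of all matrices of this form. It contains every $A(x)$, and also
the binning matrix $A_0$ given by $F=0$. Binned data also underlie the
fixed-design analysis of Li and Ruppert \cite{LR}. Here the comparison with
$A_0$ has to be uniform over $\mathcal A$.

Up to sign, the penalty is $\Gamma=c_\Gamma D$, where $c_\Gamma>0$ and
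$D=\operatorname{tridiag}(-1,2,-1)$. Define
\[
h=(\lambda c_\Gamma^2/d)^{1/4},\quad G=I+h^4D^2,\quad J=\tr G^{-2},\quad
S_A=A(\hat A^T\hat A)^{-1}A^T .
\]
Then $Ap^*=S_Aq^e$, and $h$ is the smoothing length measured in control points.
The eigenvalues of $G$ are $1+16h^4\sin^4\frac{j\pi}{2(n+1)}$. The bounds
$t\le\sin(\pi t/2)\le\pi t/2$ on $[0,1]$ and comparison with an integral give
\begin{equation}\label{trace}
J\le\tr G^{-1}\le n/h,\qquad\text{and}\qquad J\ge cn/h\quad\text{if }1\le h\le n .
\end{equation}
Extend $u$ by zero outside $\{1,\dots,n\}$. Write
$\|\nabla u\|^2=\sum_i|u_{i+1}-u_i|^2$ and $\|u\|_G^2=\langle u,Gu\rangle$. Then
\begin{equation}\label{interp}
\|\nabla u\|^2=\langle u,Du\rangle\le\|u\|\,\|Du\|\le\|u\|_G^2/(2h^2).
\end{equation}

The next lemma takes the place of the spectral assumption in \cite{CZZ}. It
holds even if $A$ is rank deficient.

\begin{lemma}\label{equiv}
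If $h\ge1$ and $A\in\mathcal A$, then
$(1+C/h)^{-1}dG\preceq\hat A^T\hat A\preceq(1+C/h)\,dG$.
\end{lemma}
\begin{proof}
Consider two step functions on $(0,nd]$. The first is $u_{\lceil t/d\rceil}$.
The second is $(Au)_{\lceil t\rceil}$ for $t\le m$ and zero for $t>m$. Their
$L^2$ norms are $\sqrt d\|u\|$ and $\|Au\|$. On $((l-1)d,ld]$ they differ by at
most $\sum_{i=l}^{l+3}|u_{i+1}-u_i|$. For $l\le n-3$ this follows from
\eqref{class}, since $\lceil t\rceil$ belongs to $I_l$ or $I_{l+1}$. For
$l>n-3$ it follows from $u_{n+1}=0$. Hence
\begin{equation}\label{steps}
\big|\|Au\|-\sqrt d\|u\|\big|\le4\sqrt d\,\|\nabla u\| .
\end{equation}
Both $\|\hat Au\|^2-\|Au\|^2$ and $d\|u\|_G^2-d\|u\|^2$ equal $dh^4\|Du\|^2$.
So \eqref{steps} and \eqref{interp} give
\[
\big|\|\hat Au\|-\sqrt d\|u\|_G\big|\le(3/h)\sqrt d\,\|u\|_G .
\]
This proves the upper bound, and the lower bound for $h\ge6$. For $1\le h\le6$,
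insert $4\|\nabla u\|\le\frac12\|u\|+8\|Du\|$ in \eqref{steps}. We get
$\sqrt d\|u\|\le2\|Au\|+16\sqrt d\|Du\|\le18\|\hat Au\|$, and thus
$\sqrt d\|u\|_G\le19\|\hat Au\|$.
\end{proof}

A change of parametrization affects the smoothed data only through partial sums
inside single spans.

\begin{lemma}\label{compare}
If $h\ge1$, then for every $A\in\mathcal A$ and every array $y$ of $m$ points,
\[
\|(S_A-S_{A_0})y\|\le\frac{C\,\Omega(y)}{h\sqrt d},\qquad
\Omega(y)^2=\sum_l\max_{j_0\in I_l}\Big|\sum_{j\in I_l,\,j\ge j_0}y_j\Big|^2 .
\]
\end{lemma}
\begin{proof}
Write $S_A=X_AY_AX_A^T$, where
\[
X_A=A(dG)^{-1/2},\qquad Y_A=(dG)^{1/2}(\hat A^T\hat A)^{-1}(dG)^{1/2}.
\]
Lemma \ref{equiv} gives $\|X_A\|_2\le C$ and $\|Y_A-I\|_2\le C/h$. Since
$|I_l|\le2d$, \eqref{class} gives $\|(A-A_0)u\|^2\le18d\|\nabla u\|^2$. By
\eqref{interp}, $\|X_A-X_{A_0}\|_2\le3/h$. Consequently
$\|X_AY_A-X_{A_0}Y_{A_0}\|_2\le C/h$. As $G\succeq I$, we also have
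$\|X_{A_0}^Ty\|\le\|A_0^Ty\|/\sqrt d\le\Omega(y)/\sqrt d$.

On $I_l$, the sequence $j\mapsto F_{ji}$ is a nonnegative combination of the
indicators of $\{j\ge j_0\}$, with total weight at most one. Thus
$|\sum_{j\in I_l}F_{ji}y_j|$ is at most the largest partial sum appearing in
the $l$th term of $\Omega$. By \eqref{class} and the Cauchy--Schwarz inequality,
\[
|\langle y,(A-A_0)u\rangle|\le3\,\Omega(y)\|\nabla u\|\le(3/h)\,\Omega(y)\|u\|_G .
\]
That is, $\|(X_A-X_{A_0})^Ty\|\le3\Omega(y)/(h\sqrt d)$. The lemma follows from
\[
S_A-S_{A_0}=(X_AY_A-X_{A_0}Y_{A_0})X_{A_0}^T+X_AY_A(X_A-X_{A_0})^T .\qedhere
\]
\end{proof}

\begin{theorem}\label{stat}
Let $q^e=q+e$, where the $e_j$ are independent, $\E e_j=0$ and
$\E|e_j|^2=\sigma^2$. Let $h\ge1$ and $Z=\max_{A\in\mathcal A}\|S_Ae\|$. For all
$A\in\mathcal A$ and all $\bar p$ simultaneously,
\begin{equation}\label{oracle}
\max\{\|Ap^*-A\bar p\|,\|Ap^*-q\|\}
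\le\tfrac12\sqrt\lambda\,\|\Gamma\bar p\|+\|q-A\bar p\|+Z ,
\end{equation}
and
\begin{equation}\label{var}
\big|(\E Z^2)^{1/2}-\sigma\sqrt J\big|\le C\sigma\sqrt n/h .
\end{equation}
Estimate \eqref{var} also holds with $\min_{A\in\mathcal A}\|S_Ae\|$ in place
of $Z$.
\end{theorem}
\begin{proof}
With $X=A\Gamma^{-1}$ we have $(I-S_A)X=\lambda X(X^TX+\lambda I)^{-1}$. Since
$\lambda t/(t^2+\lambda)\le\sqrt\lambda/2$, it follows that
\begin{equation}\label{bias}
\|(I-S_A)A\bar p\|\le\tfrac12\sqrt\lambda\,\|\Gamma\bar p\| .
\end{equation}
Put $\epsilon=q-A\bar p$. Then
$Ap^*-A\bar p=(S_A-I)A\bar p+S_A\epsilon+S_Ae$. For $Ap^*-q$ the middle term
becomes $(S_A-I)\epsilon$. As $0\preceq S_A\preceq I$, we obtain
\eqref{oracle}.

Doob's $L^2$ inequality on each $I_l$ gives
$\E\,\Omega(e)^2\le4\sigma^2m\le4\sigma^2dn$. By Lemma \ref{compare},
\begin{equation}\label{unif}
\E\max_{A\in\mathcal A}\|(S_A-S_{A_0})e\|^2\le C\sigma^2n/h^2 .
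\end{equation}
It remains to evaluate $\E\|S_{A_0}e\|^2=\sigma^2\|S_{A_0}\|_F^2$. The nonzero
eigenvalues of $S_A$ are those of $I-(\hat A^T\hat A)^{-1}dh^4D^2$, whereas
$G^{-1}=I-(dG)^{-1}dh^4D^2$. The two subtracted matrices have spectra in
$[0,1]$. By Lemma \ref{equiv} and the min--max principle, their ordered
eigenvalues differ by at most $C/h$. Therefore
\begin{equation}\label{frob}
\big|\|S_A\|_F-\sqrt J\big|\le C\sqrt n/h,\qquad A\in\mathcal A .
\end{equation}
The triangle inequality in $L^2$, with \eqref{unif} and \eqref{frob}, proves
both forms of \eqref{var}.
\end{proof}

\begin{remark}
Let the parametrization be any measurable function of $q^e$, fix $\bar p$, and
put $\epsilon=q-A\bar p$. Then
\[
\E\|Ap^*-A\bar p\|^2\le\lambda\|\Gamma\bar p\|^2+3\E\|\epsilon\|^2+C\sigma^2n/h .
\]
Since $1/h$ is proportional to $\lambda^{-1/4}$, this extends \eqref{old} with
$\alpha=4$. For $1\le h\le n$, \eqref{trace} gives
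$\E Z^2=(1+O(h^{-1/2}))\sigma^2J$. The separation of $\epsilon$ from the noise
is the usual bias--variance argument and works for any fixed $A$. What is new
is the maximum inside the expectation in \eqref{var}.
\end{remark}

Any fixed positive lower bound on $h$ would do in these proofs, with larger
constants. Such a bound cannot be omitted: as $h\to0$, the noise error can
exceed $\sigma^2n/h$ by an unbounded factor.

\begin{proposition}\label{fail}
Let $n\ge7$, let $g=h^{-4}\ge2$ be an integer, and let $d=ag$ with $a$ an
integer. Let the $e_j$ be independent scalars, equal to $\pm\sigma\sqrt d$ with
probability $1/(2d)$ each and zero otherwise. Then
\[
\E\sup_x\|S_{A(x)}e\|^2\ge c\,\sigma^2n/h^4 ,
\]
although $\E\|S_{A(x)}e\|^2\le\sigma^2n$ for every fixed parametrization $x$.
\end{proposition}
\begin{proof}
The last statement holds because $S_A$ is a contraction of rank at most $n$.
For the first, split the indices into consecutive groups of size $a$, so that
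each $I_l$ consists of $g$ groups. By continuity we may let the parameters
within each group coincide, since the knots $\xi_l=x_{ld}$ stay distinct. If
$\Pi$ averages over groups, then $\Pi S_A=S_A$ and
$\E\|\Pi e\|^2\le\sigma^2ng$.

Call $l$ selected if $3\mid l$ and $l\le n-4$. There are at least $n/9$ such
$l$. Among the first $g-1$ groups of a selected $I_l$, choose one whose noise
sum $s_l$ has the largest modulus. With probability at least $1/6$, these groups
together contain exactly one nonzero $e_j$. Hence $\E s_l^2\ge\sigma^2d/6$.

Give the selected spans equal lengths, and let all other spans shrink to zero.
In each selected span, put the chosen group at the midpoint and let the other
groups tend to the ends. The spline $\phi_{l+1}$ has knots
$\xi_{l-3},\dots,\xi_{l+1}$, which merge into a triple and a double knot. It
therefore tends uniformly to $3t(1-t)^2$ on the $l$th span, in the local
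coordinate $t$, and to zero elsewhere. So column $l+1$ of $A$ tends to $3/8$
times the indicator of the chosen group.

Take $u_{l+1}=s_l$ for selected $l$, and all other entries zero. In the limit,
$\langle e,Au\rangle=\frac38\|u\|^2$ and $\|\hat Au\|^2\le17a\|u\|^2$, because
$dh^4=a$ and $\|D\|_2\le4$. Moreover
\[
\langle e,Au\rangle^2\le\|\hat Au\|^2\langle e,S_Ae\rangle
\le\|\hat Au\|^2\,\|\Pi e\|\,\|S_Ae\| .
\]
Thus $\|\Pi e\|\sup_x\|S_{A(x)}e\|\ge c\|u\|^2/a$. The right side has mean at
least $c\sigma^2ng$, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\subsection{The case of surfaces}
Use the above construction in each direction, with classes $\mathcal A_u$ and
$\mathcal A_v$. The normal equations give $AP^*B^T=S_AQ^eS_B$, which is the
sandwich smoother of \cite{XLR}. The $\lambda^2$ term of the surface penalty is
dropped in the parameter estimate of \cite{CZZ}. We keep it.

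\begin{theorem}\label{statsurf}
Let $Q^e=Q+e$, where the entries of $e$ are independent and centered, with mean
square $\sigma^2$. Let $h_u,h_v\ge1$. For all $A\in\mathcal A_u$,
$B\in\mathcal A_v$ and $\bar P$ simultaneously,
\[
\|AP^*B^T-Q\|\le\tfrac12\sqrt\lambda\big(\|L_u\bar PB^T\|+\|A\bar PL_v^T\|\big)
+\|Q-A\bar PB^T\|+Z,
\]
where $Z=\max_{A,B}\|S_AeS_B\|$ satisfies
\[
(\E Z^2)^{1/2}\le\sigma\Big(\sqrt{J_u}+\frac{C\sqrt{n_u}}{h_u}\Big)
\Big(\sqrt{J_v}+\frac{C\sqrt{n_v}}{h_v}\Big).
\]
\end{theorem}
\begin{proof}
For $Y=A\bar PB^T$, write $Y-S_AYS_B=(I-S_A)Y+S_AY(I-S_B)$ and apply
\eqref{bias} to each term. Together with $0\preceq S_B\otimes S_A\preceq I$,
this gives the first inequality.

Let $\kappa=\sqrt{J_v}+C\sqrt{n_v}/h_v$. The columns of $S_{A_0}e$ are
independent centered vectors with mean square $\sigma^2\|S_{A_0}\|_F^2$. Theorem
\ref{stat} holds for points of any dimension, so
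\[
\E\max_B\|S_{A_0}eS_B\|^2\le\sigma^2\|S_{A_0}\|_F^2\kappa^2 .
\]
Next, $\mathcal N(y)=\max_B\|yS_B\|$ is a seminorm on rows. Lemma \ref{compare},
applied to the rows of $eS_B$, gives
\[
\max_{A,B}\|(S_A-S_{A_0})eS_B\|^2\le\frac C{h_u^2d_u}\sum_l\max_{j_0\in I_l}
\mathcal N\Big(\sum_{j\in I_l,\,j\ge j_0}e_{j,:}\Big)^2 .
\]
A seminorm of a martingale is a submartingale. By Doob's inequality and Theorem
\ref{stat}, the $l$th summand has mean at most $4|I_l|\sigma^2\kappa^2$. The
right side thus has mean at most $C\sigma^2\kappa^2n_u/h_u^2$. Add the two
bounds in $L^2$ and use \eqref{frob}.
\end{proof}

\begin{remark}
By \eqref{trace}, $\E Z^2\le C\sigma^2n_un_v/(h_uh_v)$, which is proportional
to $\lambda^{-1/2}$. The exponents $\alpha=4$ and $\alpha=2$ are consistent with
the values $4.13$ and $2.09$ fitted numerically in \cite{CZZ}.
\end{remark}

\section{Optimal regularization parameter and iteration number}
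Lemma \ref{equiv} turns Theorem \ref{main} into an explicit formula that does
not involve the parametrization.

\begin{theorem}\label{exact}
Let each block consist of $b$ consecutive indices, where $b\mid n$. If
$h/b\to\infty$ and $h/n\to0$, then, uniformly in $r\ge1$ and $A\in\mathcal A$,
\[
\gamma_r=\frac{1+o(1)}{6n}\min\Big\{\frac r{h^4},\,6b-1\Big\}.
\]
For surfaces with the same $n,h,b$ in both directions,
\[
\gamma_r=\frac{1+o(1)}{36n^2}\min\Big\{\frac r{h^8},\,(6b-1)^2\Big\}.
\]
\end{theorem}
\begin{proof}
The diagonal entries of $G$ are $1+6h^4$, except for the first and last, which
are $1+5h^4$. Also $1\le\lambda_{\min}(G)\le1+(\pi h/n)^4$. Lemma \ref{equiv}
therefore gives $\mu\sim1/(6nh^4)$ and $\omega\sim(6b-1)/(6n)$.

The normalized eigenvectors of $D$ have squared entries at most $2/(n+1)$. By
\eqref{trace}, $(G^{-1})_{jj}\le2/h$. Bounding the norm of a block by its trace
gives $\beta\le Cb/h\to0$. Now take $k$th roots in Theorems \ref{main} and
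\ref{mainsurf}, let $k\to\infty$, and let $\zeta\to0$.
\end{proof}

Finally we combine the iteration error and the statistical error. The boundary
condition below matches the Dirichlet rows of $\Gamma$. For a curve with known
end points, it is achieved by subtracting the chord.

\begin{theorem}\label{total}
Let $q_j=f(j/m)$, where $f\in C^2[0,1]$, $f(0)=f(1)=0$ and $|f''|\le R$. Let the
noise be as in Theorem \ref{stat}. Suppose that
\[
N=(R^2m/\sigma^2)^{1/5}\ge1,\qquad N^2\le n\le m,
\]
and choose $\lambda$ so that $h=n/N$. Let the parametrization be any measurable
function of $q^e$, and run \eqref{step} from $p^{(0)}=0$. For
$k\ge Cnh^4\log m$,
\[
\frac1m\E\|Ap^{(k)}-q\|^2\le C\frac{\sigma^2N}m
=CR^{2/5}\Big(\frac{\sigma^2}m\Big)^{4/5}.
\]
Suppose also that the noise is Gaussian and that every block has at least $b$
indices. Let $0<\delta<1$ and $\ell=\log(3/\delta)$. For
$k\ge C(nh^4\log m+n\ell/b)$, with probability at least $1-\delta$,
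\[
\|Ap^{(k)}-q\|^2\le C\sigma^2(N+\ell).
\]
\end{theorem}
\begin{proof}
Note that $1\le h\le n$ and $dn\le4m$. Take $\bar p_i=f(i/(n+1))$. Then
$|(D\bar p)_i|\le R/n^2$, so
$\lambda\|\Gamma\bar p\|^2\le4mR^2N^{-4}=4\sigma^2N$.

For $j\in I_l$, the point $(A\bar p)_j$ is a convex combination of
$\bar p_l,\dots,\bar p_{l+3}$, and $|j/m-i/(n+1)|\le4/n$ for these indices $i$.
Since $|f'|\le R/2$, we get $\|q-A\bar p\|^2\le4mR^2/n^2\le4\sigma^2N$. Theorem
\ref{stat} gives
\begin{equation}\label{split}
\|Ap^{(k)}-q\|\le3\sigma\sqrt N+Z+\|\hat A(p^{(k)}-p^*)\|,\qquad
\E Z^2\le C\sigma^2N .
\end{equation}
The initial error is $\|\hat Ap^*\|\le\|q\|+\|e\|$, and
$\|q\|^2\le mR^2=\sigma^2N^5\le\sigma^2m^3$. By Lemma \ref{equiv}, every
parametrization has $\mu\ge c/(nh^4)$ and $\omega\ge cb/n$.

Apply Theorem \ref{main} conditionally on the data, with $\zeta=1/2$. For $r=2$,
\eqref{order} gives $\mathcal M_2(k)\le2\exp(-k\mu/6)\le m^{-3}$. With
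\eqref{split}, this proves the first claim.

For $r=\omega/\mu\ge1$, Markov's inequality shows that the relative iteration
error exceeds $m^{-2}$ with probability at most
$2m^{2\omega/\mu}\exp(-k\omega/6)\le\delta/3$. Both $Z$ and $\|e\|$ are
$1$-Lipschitz functions of $e$. By Gaussian concentration
\cite[Theorem 5.6]{BLM}, each exceeds its mean by $\sigma\sqrt{2\ell}$ with
probability at most $\delta/3$. The second claim follows from \eqref{split}.
\end{proof}

\begin{remark}
For fixed $R$ and $\sigma$, the order $m^{-4/5}$ is the classical minimax rate
\cite{Sto}. The condition $n\ge N^2$ is needed, up to a constant, if all
parametrizations are allowed. Let $d\ge4$ and $n\ge8$. Fix the first and last
parameter in each $I_l$, which fixes the knots, and let the others coalesce.
Their fitted values then coincide. For $f(t)=Rt(1-t)/2$ we have $f'\ge R/4$ on
$[0,1/4]$, so the limiting mean squared error is at least $cR^2/n^2$. The
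minimax rate is $R^2/N^4$.
\end{remark}

\section{Concluding remarks}
For finely resolved splines, the $r$th error moment of regularized RPIA decays
$r$ times as fast as the mean, until this rate reaches the probability of the
rarest block. Neither the rate nor the leading noise error depends on the
parametrization, even when it is chosen from the noisy data.

Section 3 applies to arbitrary matrices of full column rank. Its lower bounds
concern moments of order at least one from the worst starting point, and they do
not determine the almost sure rate. Sections 4 and 5 use the specific knot rule
and penalty of \cite{CZZ}. Their asymptotic statements need large $h$, whereas
the two curve examples in \cite{CZZ} have $h\approx0.8$ and $h\approx0.3$. We
have also kept $\lambda$ nonrandom, so its self-consistent selection in
\cite{CZZ} is not covered.

\end{document}
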